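# Vanishing of the minimal time in the state-constrained control of linear reaction-diffusion systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lissy and Moreau showed that a lower bound on the state of a linear parabolic system forces a positive minimal controllability time when the initial state and the target differ away from the control region. They left open the case where these differ only inside it. We study this case for constant-coefficient systems satisfying the Kalman condition, with continuous data lying strictly above the constraint $-M$. The minimal time vanishes exactly when the difference of the data belongs to a closed convex cone, which depends neither on $M$ nor on the target. Otherwise it is at least of order $1/M$, and this order can be attained. We compute the cone in three settings: one control and a region equal to the interior of its closure; equal diffusion coefficients, quasipositive coupling and any open region; and, up to an arbitrarily small enlargement of the region, any system and a small interior region. An example shows that the last formula can fail for large regions.

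**Résumé.** Pour un système parabolique linéaire à coefficients constants vérifiant la condition de Kalman, et des données continues strictement supérieures à la contrainte $-M$, le temps minimal de contrôle est nul si et seulement si la différence des données appartient à un cône convexe fermé, indépendant de $M$ et de la cible. Sinon, il est au moins d'ordre $1/M$. Nous calculons ce cône dans trois cas : un seul contrôle et une zone égale à l'intérieur de son adhérence ; des diffusions égales et un couplage quasi positif ; un système quelconque et une petite zone intérieure, à un élargissement arbitrairement petit près.

## 1. Introduction

Fix integers $d,m\geq1$ and $n\geq2$. Let $\Omega\subset\mathbb R^d$ be a smooth bounded domain and $\omega\subset\Omega$ a nonempty open set, and write $\Omega_T=(0,T)\times\Omega$, $\omega_T=(0,T)\times\omega$. This article concerns the system

$$
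\begin{cases}
\partial_tY-D\Delta Y=AY+BU\mathbf 1_\omega&\text{in }\Omega_T,\\
\partial_{\vec n}Y=0&\text{on }(0,T)\times\partial\Omega,\\
Y(0,\cdot)=Y^0&\text{in }\Omega.
\end{cases}\tag{1.1}
$$

Here $D,A\in\mathcal M_n(\mathbb R)$, $B\in\mathcal M_{n,m}(\mathbb R)$ and $U\in L^2(\omega_T)^m$. Denote by $(\lambda_p)_{p\geq0}$ the Neumann eigenvalues of $-\Delta$, with $\lambda_0=0$. **Throughout the article** we assume ellipticity and the Kalman condition:

$$
D\xi\cdot\xi>0\quad(\xi\neq0),\qquad \operatorname{rank}\big[B\,|\,A_pB\,|\cdots|\,A_p^{n-1}B\big]=n\quad(p\geq0),\tag{1.2}
$$

where $A_p=A-\lambda_pD$. Any free trajectory can then be joined in any time [1, 6, 7]. Our question is for which data this remains true when every component of the state must stay above a constant $-M$.

Lohéac, Trélat and Zuazua [8] discovered that such constraints create a waiting time for the heat equation. They then studied finite-dimensional systems in [9], and Pighin and Zuazua treated semilinear equations in [12]. For (1.1), Lissy and Moreau [6, Theorem 2.12] showed that the minimal time is positive if the initial state and the initial value of the target differ on a ball outside $\overline\omega$. In [6, Remark 2.16] they leave open the case of data differing only on $\omega$, and suggest that the answer may depend on whether the target is a constant steady state. We know of no later treatment of this question.

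Our aim is to find how far the hypothesis of their theorem can be weakened. This amounts to describing the jumps that the state can make instantaneously, and three mechanisms produce them.

- An impulsive control gives a jump $Bu(x)$.
- The derivative of an impulse gives the state a spike $\delta(t)v(x)$, with $v$ valued in the range of $B$. The spike leaves behind the jump $(D\Delta+A)v$, and the constraint allows it when $v\geq0$.
- If the jump left by a spike can be undone, that spike can be added at no cost. It lifts some components far above the constraint, and new jumps become available.

In finite dimension, iterations of this kind are classical. They appear in the saturation technique of Jurdjevic and Kupka [4], in the impulsive subspaces of Hautus and Silverman [3], and in the criteria of Veliov [13] and Krastanov [5] for constrained small-time controllability. For (1.1), the difficulty is to prove that there are no other jumps. We have no maximum principle in general, and we have no bound on the lifted components. We therefore construct test functions that do not see those components at all, using algebra over $\mathbb R[\Delta]$ and a duality argument going back to Malgrange [10].

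Theorem 2.3 shows that, for continuous data strictly above the constraint, only the difference of the data matters, and it gives a lower bound on the minimal time. Theorem 2.5 identifies the instantaneous jumps for systems with few controls. Theorem 2.8 does so for $D=I_n$, quasipositive $A$ and arbitrary open $\omega$. Theorem 2.11 treats every system, for small interior regions and up to an arbitrarily small enlargement. These results are stated in Section 2 and proved in Sections 3 to 5. Section 6 lists what remains open.

## 2. Main results

Inequalities between vectors, and the positive part $Z^+$, are understood componentwise. We set $\mathbf 1=(1,\dots,1)^T$, $L=D\Delta+A$ and $L^T=D^T\Delta+A^T$. On $\Omega$, the Laplacian carries Neumann conditions. The space $X=C(\overline\Omega)^n$ has the maximum norm $\|\cdot\|$, and $\langle\cdot,\cdot\rangle$ is the pairing in the space variable.

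The operator $L$, with domain $\{v\in X:\Delta v\in X\}$, generates a strongly continuous semigroup $S(t)$ on $X$. Indeed, Gaussian bounds imply that $e^{z\Delta}$ is bounded on $C(\overline\Omega)$, uniformly in each closed subsector of $\{\operatorname{Re}z>0\}$ [11]. It is strongly continuous there because the eigenfunctions span a dense subspace. One obtains $e^{tD\Delta}$ by a Cauchy integral around the spectrum of $D$, and $A$ is a bounded perturbation.

A *trajectory of length $T$* is a solution of (1.1) on $[0,T]$, for some control and some initial state. We use one known controllability result.

**Proposition 2.1** ([6, Proposition 3.2]). *For each $\tau>0$ there is $C_\tau$ such that every $W^0\in X$ is steered to $0$ by a trajectory $W$ of length $\tau$ with $\|W\|_{L^\infty}\leq C_\tau\|W^0\|$.*

We consider data such that

$$
M\geq0,\qquad Y^0,\,Y^{\mathrm f,0}\in X,\qquad Y^0>-M\ \text{ and }\ Y^{\mathrm f,0}>-M\ \text{ on }\overline\Omega.\tag{2.1}
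$$

The target is $Y^{\mathrm f}(t)=S(t)Y^{\mathrm f,0}$. The minimal time $\bar T\in[0,+\infty]$ is the infimum of the lengths $T$ of trajectories satisfying $Y(0)=Y^0$, $Y(T)=Y^{\mathrm f}(T)$ and $Y\geq-M$ a.e.

### 2.1. The cone of instantaneous jumps

**Definition 2.2.** A trajectory $W$ of length $T$ *cancels* $Z\in X$ if $W(0)=-Z$ and $W(T)=0$; it is then extended by zero for $t>T$. We write $Z\in\mathcal C(\omega)$ if $Z$ is cancelled by trajectories $W_k$ of lengths $T_k$ such that $W_k\geq-c_k$, with constants $c_k\geq1$ and $c_kT_k\to0$.

**Theorem 2.3** (Dichotomy). *The set $\mathcal C(\omega)$ is a closed convex cone of $X$. Assume (2.1) and let $Z=Y^{\mathrm f,0}-Y^0$.*

1. *If $Z\in\mathcal C(\omega)$, then $\bar T=0$.*
2. *If $Z\notin\mathcal C(\omega)$, there is $\kappa>0$, depending only on $Z$ and on the control system, such that*
$$
\bar T\geq\frac{\kappa}{1+M+\|Y^{\mathrm f,0}\|}.\tag{2.2}
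$$

**Remark 2.4.** Under (2.1), it is therefore irrelevant whether the target is a steady state. The optimal hypothesis for a positive minimal time is $Z\notin\mathcal C(\omega)$, and the remaining results make this condition explicit.

### 2.2. Few controls, and equal diffusion coefficients

Let $\Pi$ be the orthogonal projector onto $\ker B^T$.

**Theorem 2.5** (Few controls). *Assume that $\omega$ is the interior of its closure, that $\operatorname{rank}\Pi AB=m$, and that $\operatorname{rank}\Pi DB\in\{0,m\}$. Then $Z\in X$ belongs to $\mathcal C(\omega)$ if and only if there is $v\in C(\overline\Omega)^m$ such that*
$$
\Pi Z=\Pi DB\,\Delta v+\Pi AB\,v,\qquad Bv\geq0,\qquad Z=0\ \text{ and }\ v=0\ \text{ on }\Omega\setminus\omega.\tag{2.3}
$$
*The equation is understood against smooth test functions satisfying the Neumann condition.*

**Remark 2.6.** The rank conditions hold for generic matrices when $2m\leq n$. By (1.2) with $p=0$, they hold for *every* system with one control. In that case (2.3) confines $\int_\Omega\Pi Z$ to a half-line, so a waiting time occurs even when $\omega=\Omega$.

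**Remark 2.7.** Take $\omega$ as in Theorem 2.5, and consider
$$
\partial_ty_1-2\Delta y_1=-y_1+u\mathbf 1_\omega,\qquad \partial_ty_2-\Delta y_2=u\mathbf 1_\omega,
$$
which satisfies (1.2). A jump $Z$ vanishing outside $\omega$ is instantaneous exactly when the potential
$$
v=(1-\Delta)^{-1}(Z_2-Z_1)
$$
is nonnegative and vanishes outside $\omega$. If the diffusion coefficient $2$ is replaced by $1$, the condition becomes $Z_2\geq Z_1$. For $\omega\neq\Omega$, the strong maximum principle shows that these two cones meet only where $Z_1\equiv Z_2$.

This example also shows that the order $1/M$ in (2.2) is optimal. Take a nonzero $0\leq\zeta\in C_0^\infty(\omega)$ and a smooth function $\theta$ equal to $1$ near $0$ and to $0$ near $1$. With $z=\theta(t/T)\zeta(x)$,
$$
W=(\partial_tz-\Delta z,\ \partial_tz-2\Delta z+z)
$$
is a trajectory cancelling $Z=(\Delta\zeta,2\Delta\zeta-\zeta)$, and $|W|\leq C/T$ for $T\leq1$. The potential of $Z$ is $-\zeta$, so $Z\notin\mathcal C(\omega)$. For $Y^0=-Z$, $Y^{\mathrm f}=0$ and large $M$, we obtain $\kappa/(1+M)\leq\bar T\leq C/M$.

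We next allow any number of controls and any open region. Define polyhedral cones by
$$
\Gamma_0=\operatorname{Ran}B,\qquad \Gamma_{k+1}=\Gamma_k+A\big(\Gamma_k\cap(-\Gamma_k)\cap\mathbb R^n_+\big).
$$
The sequence becomes constant once $\dim(\Gamma_k\cap(-\Gamma_k))$ stops increasing. Call its limit $\Gamma$.

Let $H_\omega$ be the space of functions of $H^1(\Omega)$ that vanish a.e. on $\omega$. Let $\widehat\omega$ be the largest open subset of $\Omega$ on which all these functions vanish a.e. Then $\omega\subset\widehat\omega\subset\overline\omega$.

**Theorem 2.8** (Case $D=I_n$). *Assume that $D=I_n$ and that $A$ is quasipositive, that is, $a_{il}\geq0$ for $i\neq l$. For any nonempty open $\omega\subset\Omega$, a function $Z\in X$ belongs to $\mathcal C(\omega)$ if and only if*
$$
Z(x)\in\Gamma\ \text{ on }\Omega,\qquad Z\geq0\ \text{ on }\Omega\setminus\widehat\omega,\qquad Z=0\ \text{ on }\Omega\setminus\overline\omega.\tag{2.4}
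$$

**Remark 2.9.** This shows what happens when no ball lies outside $\overline\omega$. In Theorem 2.8, take $B=I_n$ and $\omega$ dense.

If $d=1$, then $H_\omega=\{0\}$. The minimal time vanishes for all data (2.1), however small the measure of $\omega$.

If $d\geq2$, let $(x_l)_{l\geq1}$ be dense in $\Omega$. Points have zero capacity, so there are smooth $\chi_l\geq0$, equal to $1$ on a ball $\omega_l\ni x_l$ contained in $\Omega$, with $\|\chi_l\|_{H^1}\leq\varepsilon2^{-l}$. For $\omega=\bigcup\omega_l$ we have $(1-\sum\chi_l)^+\in H_\omega$, hence $|\widehat\omega|\leq\varepsilon^2$. Every increase of the state is then instantaneous, whereas a decrease on a set of measure larger than $\varepsilon^2$ takes a positive time.

### 2.3. General systems

Let the indeterminate $\lambda$ stand for $\Delta$, so that $L=\lambda D+A$ acts on $\mathbb R[\lambda]^n$. Given $J\subset\{1,\dots,n\}$, let $\pi$ be the projection that sets to zero the components with index in $J$.

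**Definition 2.10.** Start from $J=\emptyset$ and the $\mathbb R[\lambda]$-module $E$ generated by the columns of $B$. Apply the following rules for as long as they enlarge $E$ or $J$.

- **(R1)** If $p\in E$ and $\pi p=0$, replace $E$ by $E+\mathbb R[\lambda]Lp$.
- **(R2)** If $p\in E$, $Lp\in E$ and $\pi p$ is a constant nonnegative vector, add to $J$ the indices of the positive entries of $\pi p$.

The process stops because $\mathbb R[\lambda]^n$ is Noetherian. Its outcome does not depend on the choices made, since each step stays inside any larger pair that the rules leave unchanged. From now on $(E,J)$ is this outcome. Let $P$ and $Q$ be polynomial matrices whose columns generate $E$ and $\{p\in E:Lp\in E\}$ respectively.

For a nonempty compact set $F\subset\Omega$, let $\mathcal K(F)$ be the set of $Z\in X$ of the form
$$
Z=P(\Delta)u+LP(\Delta)v,\qquad \pi P(\Delta)v\geq0,\tag{2.5}
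$$
where $u$ and $v$ are vector-valued distributions supported in $F$. We also introduce the condition
$$
(\pi Q)^T(\Delta)\,\nu=0\ \text{ has a smooth solution }\nu>0\text{ in a neighbourhood of }F.\tag{2.6}
$$

**Theorem 2.11** (General case). *Let $F\subset\Omega$ be nonempty and compact.*

1. *We have $\mathcal K(F)\subset\mathcal C(\omega)$ for every open set $\omega$ with $F\subset\omega\subset\Omega$.*
2. *If (2.6) holds, then $\mathcal K(F)=\bigcap_{\omega\supset F}\mathcal C(\omega)$. In particular, if $F=\overline\omega$, then (2.2) holds for all data (2.1) with $Y^{\mathrm f,0}-Y^0\notin\mathcal K(\overline\omega)$.*
3. *There is $\rho>0$, depending only on $d,D,A,B$, such that (2.6) holds whenever $\operatorname{diam}F<\rho$.*

We deduce an algebraic test for the systems on which smooth jumps inside the control region never cause a waiting time.

**Corollary 2.12.** *The inclusion $C_0^\infty(\omega)^n\subset\mathcal C(\omega)$ holds for every nonempty open $\omega\subset\Omega$ if and only if $E=\mathbb R[\lambda]^n$.*

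Unless $B$ is onto, this requires a nonzero vector $v\geq0$ with $v,Av,Dv\in\operatorname{Ran}B$. Otherwise neither rule changes the initial pair.

Condition (2.6) cannot be dropped. Consider
$$
\begin{aligned}
\partial_ty_1-2\Delta y_1&=y_1+u_1\mathbf 1_\omega,&\qquad \partial_ty_2-\Delta y_2&=y_3+u_1\mathbf 1_\omega,\\
\partial_ty_3-\Delta y_3&=u_2\mathbf 1_\omega,&\qquad \partial_ty_4-\Delta y_4&=y_1-y_2.
\end{aligned}\tag{2.7}
$$

**Proposition 2.13** (A critical size). *System (2.7) satisfies (1.2), and $Z_4=0$ for every $Z\in\mathcal K(F)$ and every $F$. Let $\omega$ be a ball with $\overline\omega\subset\Omega$ and first Dirichlet eigenvalue $\mu$.*

1. *If $\mu>1$, every $Z\in\mathcal C(\omega)$ satisfies $Z_4=0$.*
2. *If $\mu<1$, then $\mathcal C(\omega)$ consists of all $Z\in X$ that vanish outside $\omega$.*

## 3. Proof of Theorem 2.3

The first lemma is a variant of the staircase method of [6, 8, 12], with many short steps inside a fixed time interval.

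**Lemma 3.1.** *Let $Z_1,\dots,Z_r\in\mathcal C(\omega)$, let $g_1,\dots,g_r$ be continuous and nonnegative on $[0,h]$, and let $W^0\in X$. Set*
$$
W^*(t)=S(t)W^0+\sum_{i=1}^r\int_0^tg_i(s)S(t-s)Z_i\,ds.
$$
*For each $\eta>0$ there is a trajectory $W$ of length $h$ with $W(0)=W^0$, $W\geq W^*-\eta$, $W(h)\in X$ and $\|W(h)-W^*(h)\|\leq\eta$.*

*Proof.* By superposition we may take $r=1$ and $W^0=0$, and drop the index. Let $W_k,T_k,c_k$ be as in Definition 2.2. Put $\Phi_k(t)=S(t)Z+W_k(t)$ for $t\geq0$ and $\Phi_k(t)=0$ for $t<0$. Since $\Phi_k(0)=0$, the sum
$$
W(t)=\sum_{0\leq l<\lfloor h/T_k\rfloor}T_k\,g(lT_k)\,\Phi_k(t-lT_k)
$$
is a trajectory starting from $0$. The terms $S(t-lT_k)Z$ form a Riemann sum, which converges to $W^*(t)$ in $X$, uniformly in $t$. At each time at most one term $W_k(t-lT_k)$ is nonzero, and none is at $t=h$. These terms therefore contribute at least $-c_kT_k\max g$, which tends to $0$. ∎

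**Lemma 3.2.** *Let $Z,\beta\in X$ with $\beta\geq0$. Suppose that for each $\eta>0$ there is a trajectory of length at most $\eta$ that starts at $-Z$, stays above $-\beta-\eta$, and ends at a state of $X$ of norm at most $\eta$. Then, for each $\varepsilon>0$, $Z$ is cancelled by a trajectory of length at most $\varepsilon$ that stays above $-\beta-\varepsilon$. In particular $Z\in\mathcal C(\omega)$.*

*Proof.* Choose $\eta\leq\varepsilon/2$ with $C_{\varepsilon/2}\,\eta\leq\varepsilon$, and continue the given trajectory by Proposition 2.1. ∎

We will also use the weaker norm $\|Z\|_*=\|(1-\Delta)^{-1}Z\|$. By elliptic regularity, bounded a.e. convergence implies convergence for $\|\cdot\|_*$. If $f=(1-\Delta)^{-1}Z$, then $Z=(I+AD^{-1})f-LD^{-1}f$. Since $\int_0^tS(s)L\,ds=S(t)-I$ on the domain of $L$, this gives
$$
\Big\|\int_0^tS(s)Z\,ds\Big\|\leq C\|Z\|_*\qquad(0\leq t\leq1).\tag{3.1}
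$$

**Proposition 3.3.**

1. *If $u\in C(\overline\Omega)^m$ vanishes on $\Omega\setminus\omega$, then $Bu\in\mathcal C(\omega)$.*
2. *Let $Z\in X$ be a $\|\cdot\|_*$-limit of nonnegative linear combinations of elements of $\mathcal C(\omega)$. For each $\varepsilon>0$, $Z$ is cancelled by a trajectory of length at most $\varepsilon$ that stays above $-Z^+-\varepsilon$. Hence $\mathcal C(\omega)$ is a convex cone, closed in $X$ for $\|\cdot\|_*$.*
3. *If $v\geq0$ lies in the domain of $L$ and $\pm v\in\mathcal C(\omega)$, then $Lv\in\mathcal C(\omega)$.*

*Proof.* Given $Z\in X$ and a continuous $g_h\geq0$ on $[0,h]$ with integral $1$, set
$$
\Psi_h(t)=-S(t)Z+\int_0^tg_h(s)S(t-s)Z\,ds.
$$
By strong continuity, $\Psi_h(t)=-(1-\int_0^tg_h)Z+o(1)$ in $X$ as $h\to0$, uniformly on $[0,h]$. Thus $\Psi_h\geq-Z^+-o(1)$ and $\Psi_h(h)\to0$. In each case below we conclude by Lemma 3.2 with $\beta=Z^+$.

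1. For $Z=Bu$, the function $\Psi_h$ is the trajectory with control $g_hu$.

2. Take $g_h=1/h$ and let $Z_k$ be the approximating combinations. Replace $Z$ by $Z_k$ in the integral defining $\Psi_h$. By (3.1), for fixed $h$ the resulting functions converge uniformly to $\Psi_h$. Lemma 3.1 applies to each of them.

3. Take $Z=Lv$ and $g_h\in C_0^\infty(0,h)$. The function $W^*=\Psi_h+g_hv$ lies above $\Psi_h$, agrees with it at $t=0$ and $t=h$, and satisfies
$$
\partial_tW^*-LW^*=g_h'v=(g_h')^+\,v+(-g_h')^+\,(-v).
$$
So Lemma 3.1 applies to $W^*$. ∎

*Proof of Theorem 2.3.* The first assertion follows from Proposition 3.3, since $\|\cdot\|_*\leq\|\cdot\|$. Note that $Y$ joins the target exactly when $W=Y-Y^{\mathrm f}$ cancels $Z$.

Let $Z\in\mathcal C(\omega)$ and take $W$ from Proposition 3.3(2). As $\varepsilon\to0$,
$$
Y^{\mathrm f}+W\geq Y^{\mathrm f,0}-Z^+-o(1)=\min(Y^0,Y^{\mathrm f,0})-o(1),
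$$
which exceeds $-M$ for small $\varepsilon$. Hence $\bar T=0$.

If $Z\notin\mathcal C(\omega)$, there is $\kappa_0>0$ such that $cT\geq\kappa_0$ whenever a trajectory of length $T$ cancels $Z$ and stays above $-c$, with $c\geq1$. For an admissible $Y$ with $T\leq1$ we can take $c=C(1+M+\|Y^{\mathrm f,0}\|)$, where $C=\sup_{t\leq1}\|S(t)\|$. This gives (2.2) with $\kappa=\min(1,\kappa_0/C)$. ∎

## 4. Proofs of Theorems 2.5 and 2.8

If $Z\in\mathcal C(\omega)$, Proposition 3.3(2) gives trajectories $W_k$ cancelling $Z$, of lengths $T_k$, such that
$$
T_k\leq1/k,\qquad W_k\geq-c,\qquad c=\|Z\|+1.\tag{4.1}
$$
Let $\psi(t,x)$ be $C^2$, satisfy the Neumann condition, and satisfy $B^T\psi=0$ on the control region. Integration by parts yields
$$
\langle Z,\psi(0)\rangle=\int_0^{T_k}\langle W_k,\partial_t\psi+L^T\psi\rangle\,dt.\tag{4.2}
$$
Moreover $|W_{k,i}|\leq W_{k,i}+2c$. Consequently, for any bounded $\nu\geq0$,
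$$
\sum_i\int_0^{T_k}\!\!\int_\Omega\nu_i|W_{k,i}|\leq\int_0^{T_k}\langle W_k,\nu\rangle\,dt+O(T_k).\tag{4.3}
$$

We begin outside the control region. The last assertion of the next lemma corresponds to [6, Theorem 2.12]; we will also need the first.

**Lemma 4.1.** *Let $W_k$ cancel $Z$ and satisfy (4.1), with control regions that may depend on $k$. Let $O\subset\Omega$ be open, and suppose that each compact subset of $O$ avoids these regions for large $k$. Then $\|W_k\|_{L^1((0,T_k)\times F')}\to0$ for every compact $F'\subset O$, and $Z=0$ on $O$.*

*Proof.* Take a ball $\mathcal B=B(x_0,r)$ with closure in $O$. Set $\chi=((r^2-|x-x_0|^2)^+)^4$ and $\xi=(D^T)^{-1}\mathbf 1$. Since $\Delta\chi/\chi\to+\infty$ at $\partial\mathcal B$, the vector
$$
L^T(\chi\xi)=(\Delta\chi)\mathbf 1+\chi A^T\xi
$$
is positive in $\mathcal B$ near $\partial\mathcal B$. Choose $0\leq\theta\in C_0^\infty(\mathcal B)$ such that $\nu_0=L^T(\chi\xi)+\theta\mathbf 1>0$ in $\mathcal B$.

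For $\psi=\chi\xi+t\theta\mathbf 1$ and small $t$, we have $\partial_t\psi+L^T\psi=\nu_0+tL^T(\theta\mathbf 1)\geq\nu_0/2$. By (4.2), (4.3) and a covering argument, $W_k$ is bounded in $L^1((0,T_k)\times F')$ for each compact $F'\subset O$.

Now take $\psi=t\phi\mathbf 1$ with $0\leq\phi\in C_0^\infty(O)$. Then (4.2) gives $\int_0^{T_k}\langle W_k,\phi\mathbf 1\rangle\,dt=O(T_k)$, and (4.3) gives the convergence to zero. Finally, (4.2) with a time-independent $\psi\in C_0^\infty(O)^n$ shows that $Z=0$ on $O$. ∎

*Proof of Theorem 2.5.* We first note a regularity property. Let $v$ be a measure on $\overline\Omega$ solving the equation in (2.3), with $Z\in X$. If $\Pi DB=0$, then $v$ is continuous because $\Pi AB$ is injective. Otherwise $\Pi DB$ is injective, so
$$
\Delta v=G_1v+G_2Z\tag{4.4}
$$
for some constant matrices $G_1,G_2$. Iterate the identity $v=(1-\Delta)^{-1}((I-G_1)v-G_2Z)$. A high power of $(1-\Delta)^{-1}$ maps measures into $C(\overline\Omega)$, so $v$ is continuous. Then so is $\Delta v$.

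**Necessity.** The map $B^TA^T\Pi$ is onto, so there is $\psi_0\in\ker B^T$ with $\psi_1=\mathbf 1-A^T\psi_0\in\ker B^T$. For $\psi=\psi_0+t\psi_1$ we have $\partial_t\psi+L^T\psi=\mathbf 1+tA^T\psi_1$. By (4.2) and (4.3), $W_k$ is bounded in $L^1(\Omega_{T_k})$. Along a subsequence, $\int_0^{T_k}W_k\,dt$ converges weakly-$*$ to a measure $V\geq0$ on $\overline\Omega$.

Let $\phi$ be smooth and satisfy the Neumann condition. Applying (4.2) to $t\Pi\phi$ and to $\Pi\phi$ gives
$$
\langle V,\Pi\phi\rangle=0,\qquad \langle Z,\Pi\phi\rangle=\langle V,L^T\Pi\phi\rangle.
$$
Thus $V=Bv$, where $v$ solves the equation in (2.3) and is therefore continuous. Note that $B$ is injective. By Lemma 4.1, $Z$ and $v$ vanish on $\Omega\setminus\overline\omega$, which is dense in $\Omega\setminus\omega$.

**Sufficiency.** Suppose first that $\Pi DB\neq0$. By (4.4), $\Delta v$ is continuous and vanishes on $\Omega\setminus\omega$. Hence $Z-LBv$ is continuous, vanishes on $\Omega\setminus\omega$ and takes its values in $\operatorname{Ran}B$. By Proposition 3.3, both $Z-LBv$ and $LBv$ belong to $\mathcal C(\omega)$.

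If $\Pi DB=0$, then $Z-ABv\in\mathcal C(\omega)$ for the same reason. By truncation and mollification, $v$ is a bounded a.e. limit of functions $v_k\in C_0^\infty(\omega)^m$ with $Bv_k\geq0$. Since $\operatorname{Ran}DB\subset\operatorname{Ran}B$, Proposition 3.3 gives
$$
ABv_k=LBv_k-DB\Delta v_k\in\mathcal C(\omega).
$$
Passing to the limit, $ABv\in\mathcal C(\omega)$. ∎

For Theorem 2.8 we need a finite-dimensional lemma, in the spirit of [5, 13].

**Lemma 4.2.** *Let $w_k'=Aw_k+Bu_k$ on $(0,T_k)$, with $w_k(0)=-z$, $w_k(T_k)=0$, $w_k\geq-c$ and $T_k\to0$. Then $z\in\Gamma$.*

*Proof.* Let $\Lambda=\Gamma\cap(-\Gamma)$, and write $[v]$ for the class of $v$ modulo $\Lambda$. In the convex cone $\{v\in\Lambda:v\geq0,\ Av\in\Lambda\}$, choose an element $g$ of maximal support. In this proof, $\pi$ denotes the projection that sets to zero the components in that support.

If $v\in\Lambda$ and $\pi v\geq0$, then $v+Ng\geq0$ for large $N$, so $Av\in\Gamma$. In particular, $[Av]=0$ whenever $[v]=0$ and $\pi v=0$. Hence there are linear maps $A'$ and $G$ such that $[Av]=A'[v]+G\pi v$ for all $v$. It follows that
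$$
[w_k]'=A'[w_k]+G\pi w_k.
$$
Set $N_k=\int_0^{T_k}|\pi w_k|_1\,dt$ and $V_k=\int_0^{T_k}w_k\,dt$, where $|\cdot|_1$ is the $\ell^1$ norm. Solving backwards from $T_k$ gives $[w_k]=O(N_k)$. Therefore
$$
[V_k]=O(T_kN_k),\qquad [z]=G\pi V_k+O(T_kN_k).
$$
If $[z]=0$ we are done. Otherwise $N_k$ is bounded away from $0$, and along a subsequence $1/N_k\to\sigma\geq0$ and $\pi V_k/N_k\to e$. The bound $w_k\geq-c$ gives $e\geq0$ and $|e|_1=1$. Since $[V_k]/N_k\to0$, we have $e=\pi v$ for some $v\in\Lambda$. Adding a multiple of $g$, we may assume $v\geq0$.

Then $[Av]=Ge=\sigma[z]$. The case $\sigma=0$ contradicts the maximality of the support of $g$. So $z\in\sigma^{-1}Av+\Lambda\subset\Gamma$. ∎

*Proof of Theorem 2.8.* **Necessity.** The last condition in (2.4) follows from Lemma 4.1.

For the first, fix $s>0$ and $0\leq\phi\in C_0^\infty(\Omega)$ with integral $1$. For large $k$, Lemma 4.2 applies to $w_k(t)=\int_\Omega W_k(t)\,e^{(s-t)\Delta}\phi$. Hence $\int_\Omega Z\,e^{s\Delta}\phi\in\Gamma$. Let $s\to0$, then let $\phi$ concentrate at a point $x$. Since $\Gamma$ is closed, $Z(x)\in\Gamma$.

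For the second, fix $i$ and set $y=W_{k,i}+c+1\geq1$. Quasipositivity gives $\partial_ty-\Delta y\geq-Cy$ a.e. outside $\omega$, with $C$ independent of $k$. Let $\phi\in H_\omega$ be bounded. We multiply by the classical test function $\phi^2/y$ and use Picone's inequality $\nabla y\cdot\nabla(\phi^2/y)\leq|\nabla\phi|^2$. This is justified by $L^2$ maximal regularity for $t>0$, and it yields
$$
\int_\Omega\phi^2\log\Big(1-\frac{Z_i}{c+1}\Big)\leq T_k\int_\Omega\big(|\nabla\phi|^2+C\phi^2\big).
$$
Letting $k\to\infty$, the left-hand side is nonpositive. Apply this to $\phi=\chi\min(|\varphi|,1)$, where $\varphi\in H_\omega$ and $\chi$ is smooth with compact support in $\{x\in\Omega:Z_i(x)<0\}$. We find that every $\varphi\in H_\omega$ vanishes a.e. on this open set, which is therefore contained in $\widehat\omega$.

**Sufficiency.** We proceed in four steps.

*Step 1: $fz\in\mathcal C(\omega)$ if $z\in\Gamma$ and $0\leq f\in C_0^\infty(\omega)$.* This holds for $z\in\Gamma_0$. Suppose it holds for $\Gamma_k$, and let $\pm v\in\Gamma_k$ with $v\geq0$. Every $\varphi\in C_0^\infty(\omega)$ is a difference of two nonnegative functions of that space, so $\varphi v\in\mathcal C(\omega)$. By Proposition 3.3, $fAv=L(fv)-(\Delta f)v\in\mathcal C(\omega)$. The claim follows for $\Gamma_{k+1}$.

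*Step 2: the same holds for continuous $f\geq0$ with compact support in $\widehat\omega$.* It suffices to approximate $f$ in $\|\cdot\|_*$ by nonnegative functions of $C_0^\infty(\omega)$. If this were impossible, the Hahn–Banach theorem would give a signed measure $\sigma$ on $\overline\Omega$ such that $\psi=(1-\Delta)^{-1}\sigma\in L^1(\Omega)$ satisfies $\psi\leq0$ a.e. on $\omega$ and $\int\psi f>0$.

Set $\psi_s=e^{s\Delta}\psi$ and $\phi_s=\min(\psi_s^+,1)$. Testing $(1-\Delta)\psi_s=e^{s\Delta}\sigma$ with $\phi_s$ gives $\|\phi_s\|_{H^1}^2\leq|\sigma|(\overline\Omega)$. Letting $s\to0$, we get $\min(\psi^+,1)\in H_\omega$. Hence $\psi\leq0$ a.e. on $\widehat\omega$, a contradiction.

*Step 3: $Z=fz\in\mathcal C(\omega)$ if $z\in\Gamma$, $z\geq0$, and $f\geq0$ is continuous with compact support in $\Omega\cap\overline\omega$.* Choose $0\leq f_k\in C_0^\infty(\omega)$ converging to $f$ weakly-$*$ as measures on $\overline\Omega$, and set $Z_k=f_kz$. Given $\eta\in(0,1]$, the continuity of the heat kernel lets us fix $k$ with $\|S(\eta)(Z_k-Z)\|\leq\eta$.

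By Step 1 and Proposition 3.3(2), $Z_k$ is cancelled by a trajectory $W\geq-Z_k-1$ of length $\varepsilon\leq\eta$. We take $\varepsilon$ so small that $S(t)Z_k\geq Z_k-1$ on $[0,\varepsilon]$. Quasipositivity gives $S(t)Z_k\geq0$ for all $t$. Therefore the trajectory $W(t)+S(t)(Z_k-Z)$, which starts at $-Z$, stays above $-2-\sup_{t\leq1}\|S(t)Z\|$ on $[0,\eta]$. Lemma 3.2 concludes.

*Step 4.* Let $Z$ satisfy (2.4). Take a cutoff $0\leq\chi\leq1$ with compact support in $\Omega$, and write $\chi=\sum_lf_l$, where the $f_l\geq0$ are continuous and have supports $F_l$ of small diameter. Choose $x_l\in F_l$ outside $\overline\omega$ if possible, and otherwise outside $\widehat\omega$ if possible.

Each $f_lZ(x_l)$ is then zero or is covered by Step 3 or Step 2. Their sum converges uniformly to $\chi Z$ as the diameters tend to zero. Finally, let $\chi$ increase to $1$ and use Proposition 3.3(2). ∎

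## 5. Proof of Theorem 2.11

### 5.1. Construction of the jumps

Fix $\omega$. We claim that every pair $(E,J)$ met in Definition 2.10 has the following two properties.

- **(a)** $p(\Delta)f\in\mathcal C(\omega)$ for all $p\in E$ and $f\in C_0^\infty(\omega)$.
- **(b)** For each compact $F'\subset\omega$ there is $0\leq g\in C_0^\infty(\omega)^n$ such that $\pm g,\pm Lg\in\mathcal C(\omega)$ and $g_i>0$ on $F'$ for $i\in J$.

They hold initially, by Proposition 3.3(1) and with $g=0$. Property (b) implies that
$$
w\in C_0^\infty(\omega)^n,\quad \pm w\in\mathcal C(\omega),\quad \pi w\geq0\quad\Longrightarrow\quad Lw\in\mathcal C(\omega).\tag{5.1}
$$
Indeed, take $g$ for $F'=\operatorname{supp}w$. Then $w+Ng\geq0$ for large $N$, and $Lw=L(w+Ng)-NLg$ lies in $\mathcal C(\omega)$ by Proposition 3.3.

Rule (R1) preserves (a): apply (5.1) to $w=p(\Delta)q(\Delta)f$, for any $q\in\mathbb R[\lambda]$.

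Rule (R2) preserves (b). Take $0\leq f\in C_0^\infty(\omega)$, positive on $F'$, and take $g$ for the compact set $\operatorname{supp}f$. Since $p,Lp\in E$ and $\pi p(\Delta)f=f\,\pi p\geq0$, the function $p(\Delta)f+Ng$ has the required properties for large $N$. This proves the claim.

*Proof of Theorem 2.11(1).* Mollify (2.5). By (a) and (5.1), the mollifications of $Z$ belong to $\mathcal C(\omega)$, and they converge uniformly to $Z$. ∎

### 5.2. Spaces of test functions

For a bounded open set $O\subset\mathbb R^d$ and $R>0$, let $\mathcal H_R(O)$ be the space of smooth functions on $O$ such that
$$
\|\phi\|_R=\sup_{l\geq0}R^{-l}\|\Delta^l\phi\|_{L^\infty(O)}<\infty.
$$
By interior elliptic regularity, this is a Banach space embedded continuously in $C^\infty(O)$. The operator $\Delta$ is bounded on it.

For compact $F\subset\mathbb R^d$, let $\mathcal H(F)$ be the union of these spaces over all $R$ and all $O\supset F$. It contains the polynomials. It also contains every solution near $F$ of $q(\Delta)\phi=0$, for $0\neq q\in\mathbb R[\lambda]$, because the functions $\Delta^l\phi$ then obey a linear recurrence.

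**Lemma 5.1.** *Let $\mathsf M$ be an $a\times b$ matrix over $\mathbb R[\lambda]$.*

1. *For large $R$ there is a bounded operator $\mathcal G:\mathcal H_R(O)^b\to\mathcal H_R(O)^a$ with the following property. If $q^T(\Delta)f=0$ for all $q\in\mathbb R[\lambda]^b$ with $\mathsf Mq=0$, then $\mathsf M^T(\Delta)\mathcal Gf=f$.*
2. *Let $\Theta$ be an $\mathbb R^a$-valued distribution supported in $F$ that annihilates every solution $\phi\in\mathcal H(F)^a$ of $\mathsf M^T(\Delta)\phi=0$. Then $\Theta=\mathsf M(\Delta)\Xi$ for a distribution $\Xi$ supported in $F$.*
3. *Every smooth solution of $\mathsf M^T(\Delta)\phi=0$ near $F$ is a uniform limit, on a neighbourhood of $F$, of solutions in $\mathcal H(F)^a$.*

*Proof.* Invertible polynomial matrices act as isomorphisms on $\mathcal H_R(O)$-valued vectors, and they preserve supports. By the Smith normal form, we may therefore assume that $\mathsf M$ is diagonal, provided that in (3) we approximate derivatives as well.

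1. We need a bounded right inverse of $q(\Delta)$ for $q\neq0$. After factoring $q$ over $\mathbb C$ and taking real parts at the end, it suffices to treat $\Delta-z$ with $|z|<R$. Let $\phi$ be the convolution of $f\mathbf 1_O$ with a fundamental solution of $\Delta-z$. Then $\|\phi\|_{L^\infty(O)}\leq C\|f\|_{L^\infty(O)}$, and in $O$
$$
\Delta^l\phi=z^l\phi+\sum_{i<l}z^{l-1-i}\Delta^if.
$$
Thus $\|\phi\|_R\leq\big(C+(R-|z|)^{-1}\big)\|f\|_R$. The components of $f$ corresponding to zero columns vanish by hypothesis.

2. A component of $\Theta$ corresponding to a zero row annihilates all polynomials, so it is zero. For a component $\Theta_i$ with diagonal entry $q\neq0$, let $\mathcal E$ be a real fundamental solution of $q(\Delta)$. It is smooth away from $0$. For $x\notin F$, the function $\mathcal E(x-\cdot)$ solves $q(\Delta)\phi=0$ near $F$, so $(\mathcal E*\Theta_i)(x)=0$. Take $\Xi_i=\mathcal E*\Theta_i$.

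3. The components corresponding to nonzero diagonal entries already lie in $\mathcal H(F)$. The others are unrestricted, and can be approximated with their derivatives by polynomials. ∎

From now on, polynomial matrices act on functions with $\lambda=\Delta$. Call a pair $(\psi_0,\nu_0)\in\mathcal H(F)^n\times\mathcal H(F)^n$ *compatible* if
$$
P^T\psi_0=0,\qquad (\pi P)^T\nu_0=(LP)^T\psi_0.\tag{5.2}
$$

**Lemma 5.2.**

1. *Every $\psi_0\in\mathcal H(F)^n$ with $P^T\psi_0=0$ is part of a compatible pair.*
2. *Every compatible pair is the value at $t=0$ of smooth functions $(\psi,\nu)$ on $\mathbb R\times O$, for some open $O\supset F$, such that*
$$
B^T\psi=0,\qquad \partial_t\psi+L^T\psi=\pi\nu.\tag{5.3}
$$
3. *Under (2.6), there is a compatible pair with $\nu_0>0$ on $F$.*

*Proof.* 1. Let $\mathcal G$ be given by Lemma 5.1(1) for $\mathsf M=\pi P$. If $\pi Pq=0$, then $LPq\in E$, because $E$ is stable under (R1). Hence $q^T(LP)^T\psi_0=0$, and $\nu_0=\mathcal G(LP)^T\psi_0$ satisfies (5.2).

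2. Work in a fixed space $\mathcal H_R(O)$ with $R$ large, and define
$$
\psi_{l+1}=\pi\nu_l-L^T\psi_l,\qquad \nu_{l+1}=\mathcal G(LP)^T\psi_{l+1}.
$$
If $(\psi_l,\nu_l)$ is compatible, then $P^T\psi_{l+1}=0$, so $(\psi_{l+1},\nu_{l+1})$ is compatible by the first point. The norms of these pairs grow at most geometrically. Therefore
$$
(\psi,\nu)=\sum_{l\geq0}\frac{t^l}{l!}(\psi_l,\nu_l)
$$
converges for all $t$ and solves the differential equation in (5.3). Since the columns of $B$ lie in $E$, we also have $B^T\psi=0$.

3. By Lemma 5.1(3), there is $\nu_0\in\mathcal H(F)^n$, positive on $F$, with $(\pi Q)^T\nu_0=0$. Solve (5.2) for $\psi_0$ by Lemma 5.1(1), with $\mathsf M=[P\,|\,LP]$ and $f=(0,(\pi P)^T\nu_0)$. To check the hypothesis, suppose $Pq'+LPq''=0$. Then $p=Pq''$ satisfies $p,Lp\in E$, so $p$ is a combination of the columns of $Q$. Thus $(\pi p)^T\nu_0=0$, as required. ∎

### 5.3. There are no other jumps

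*Proof of Theorem 2.11(2).* Let $Z\in\mathcal C(\omega)$ for every open $\omega\supset F$. Choose trajectories $W_k$ that cancel $Z$, satisfy (4.1), and have controls supported within distance $1/k$ of $F$. By Lemma 4.1, $Z$ is supported in $F$, and $W_k\to0$ in $L^1$ over compact subsets of $\Omega\setminus F$.

Take a compatible pair and the functions $(\psi,\nu)$ of Lemma 5.2. Let $0\leq\chi\in C_0^\infty(O\cap\Omega)$ equal $1$ near $F$. For large $k$, identity (4.2) applies to $\chi\psi$. The terms containing derivatives of $\chi$ are supported away from $F$, so they tend to zero. Therefore
$$
\langle Z,\psi_0\rangle=\int_0^{T_k}\langle\pi W_k,\chi\nu\rangle\,dt+o(1).\tag{5.4}
$$

First use a pair with $\nu_0>0$ on $F$, and a cutoff $\chi_0$ on whose support $\nu_0>0$. By (5.4) and (4.3), $\chi_0\pi W_k$ is bounded in $L^1(\Omega_{T_k})$. Along a subsequence, $\chi_0\int_0^{T_k}\pi W_k\,dt$ converges weakly-$*$ to a measure $V\geq0$ supported in $F$.

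We can now pass to the limit in (5.4) for an arbitrary compatible pair, since the choice of cutoff does not affect the limit. This gives
$$
\langle Z,\psi_0\rangle=\langle V,\nu_0\rangle\qquad\text{for every compatible pair.}\tag{5.5}
$$
Compatibility means that $\mathsf M^T(\psi_0,-\nu_0)=0$, where
$$
\mathsf M=\begin{pmatrix}P&LP\\0&\pi P\end{pmatrix}.
$$
By (5.5) and Lemma 5.1(2), there are distributions $u,v$ supported in $F$ with
$$
Z=Pu+LPv,\qquad V=\pi Pv.
$$
Hence $Z\in\mathcal K(F)$. The last assertion follows from Theorem 2.3, because $\mathcal C(\omega)$ increases with $\omega$. ∎

*Proof of Theorem 2.11(3).* The values $\nu(0)$ of the solutions $\nu\in\mathcal H(\{0\})^n$ of $(\pi Q)^T\nu=0$ form a subspace of $\mathbb R^n$. Suppose that it contains no positive vector. By separation, it is orthogonal to some nonzero vector $e\geq0$.

Lemma 5.1(2) then gives $e\,\delta_0=\pi Q(\Delta)\Xi$, with $\Xi$ supported at $0$. Averaging over the orthogonal group, we may take $\Xi=q(\Delta)\delta_0$ for a polynomial vector $q$. The vector $p=Qq$ satisfies $p,Lp\in E$ and $\pi p=e$. So (R2) would enlarge $J$, a contradiction.

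There is thus a positive solution on some ball $B(0,\rho)$. Its translates give (2.6) whenever $\operatorname{diam}F<\rho$. ∎

*Proof of Corollary 2.12.* If $E=\mathbb R[\lambda]^n$, apply property (a).

Conversely, let $\omega$ be a small ball, with $F=\overline\omega\subset\Omega$ satisfying (2.6), and suppose that $C_0^\infty(\omega)^n\subset\mathcal C(\omega)$. For $Z\in C_0^\infty(\omega)^n$, let $V_\pm\geq0$ be the measures given by (5.5) for $\pm Z$. Adding the two identities for a pair with $\nu_0>0$ shows that $V_\pm=0$. By Lemma 5.2(1), every solution $\psi_0\in\mathcal H(F)^n$ of $P^T\psi_0=0$ is then orthogonal to every such $Z$, so it vanishes on $\omega$.

If $E\neq\mathbb R[\lambda]^n$, the Smith normal form gives $z\in\mathbb C$ and $0\neq\xi\in\mathbb C^n$ with $P^T(z^2)\xi=0$. The real and imaginary parts of $\xi e^{zx_1}$ are solutions that do not both vanish on $\omega$, a contradiction. ∎

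*Proof of Proposition 2.13.* Let $(e_i)$ be the canonical basis. The columns of $B$ are $e_1+e_2$ and $e_3$, and
$$
Le_3=e_2+\lambda e_3,\qquad Le_2=\lambda e_2-e_4.\tag{5.6}
$$
This gives (1.2). The initial module is $E=\{(a,a,b,0):a,b\in\mathbb R[\lambda]\}$, and
$$
L(a,a,b,0)=\big((2\lambda+1)a,\ \lambda a+b,\ \lambda b,\ 0\big).
$$
This vector lies in $E$ exactly when $b=(\lambda+1)a$, which no nonzero constant vector satisfies. So the initial pair is final, with $J=\emptyset$ and $Q=(1,1,\lambda+1,0)^T$. In particular, (2.5) forces $Z_4=0$.

1. Let $\varphi$ be the positive first Dirichlet eigenfunction of a slightly larger concentric ball, with eigenvalue $\mu'>1$. Then
$$
\nu=\Big(\tfrac{\mu'-1}2\varphi,\ \tfrac{\mu'-1}2\varphi,\ \varphi,\ 1\Big)
$$
satisfies (2.6) for $F=\overline\omega$, and Theorem 2.11 applies.

2. Given a compact $F'\subset\omega$, take a smaller concentric ball containing $F'$, with first eigenvalue $\mu'<1$. Extend its positive first eigenfunction $\varphi$ by zero, so that $\Delta\varphi+\mu'\varphi\geq0$ as a distribution. A mollification $a\in C_0^\infty(\omega)$ of $\varphi$ is nonnegative, is positive on $F'$, and satisfies
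$$
b:=\Delta a+a\geq(1-\mu')a.
$$
Both $g=(a,a,b,0)$ and $Lg$ take their values in $\operatorname{Ran}B$. Hence (a) and (b) hold for the module $E$ and the larger set $J=\{1,2,3\}$.

Applying (R1) to $e_3$ and then to $e_2$, and using (5.6), we find that (a) holds for the whole of $\mathbb R[\lambda]^4$. Thus $C_0^\infty(\omega)^4\subset\mathcal C(\omega)$. The closedness of the cone and Lemma 4.1 finish the proof. ∎

## 6. Discussion and open problems

For continuous data strictly above the constraint, the positivity of the minimal time is decided by the cone $\mathcal C(\omega)$, which we have computed in three settings. Several questions remain.

**Large control regions.** For a general system, we do not determine the cone when (2.6) fails. Proposition 2.13 shows that the answer then involves the geometry of $\omega$, because some nonnegative spikes need room to exist. A full description would presumably let the set $J$ vary from point to point.

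**The boundary of the control region.** Theorem 2.11 computes the intersection of the cones of all neighbourhoods of $\overline\omega$. By Theorem 2.8 and Remark 2.9, this can be larger than $\mathcal C(\omega)$ for rough regions. We do not know whether the two always agree for smooth regions.

**Data touching the constraint.** The proof of (2.2) does not use the strict inequalities in (2.1). Our constructions do use them, to absorb a final small error. When the target touches $-M$, its shape may still matter, as suggested in [6].

**Dependence on $M$.** The order $1/M$ is optimal for the class of all systems and data. It would be interesting to find the exact decay of $\bar T$ as $M\to\infty$ for each $Z\notin\mathcal C(\omega)$ supported in $\omega$.
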